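# Component-wise Identifiability from Multimodal Observations: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired measurements from several modalities can reveal latent variables that no single modality determines. The main theorem of Sun et al. (2025) asserts that every latent component is identifiable when the causal edges between modalities are sparse. We show that this theorem is false as stated, so it has no proof at full strength. Adding one component to a childless component of the same modality changes neither the observed distribution nor any cross-modal edge.

We then give a short proof of a corrected theorem, in which sparsity is measured on the Hessian of the latent log-density. It has the same conclusion and still allows nonparametric latent laws, any number of modalities, and edges within and across modalities. Subspace and component identifiability both follow from one identity. For a class of two-layer models, we also recover the theorem with its original sparsity condition and regularizer.

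## 1 Introduction

A biomedical cohort may record images, physiological time series and laboratory values for each participant. A factor learned from such data can be given a physiological meaning only if the data determine it. Causal representation learning (CRL) asks when they do.

Sun et al. (2025) proposed a general answer. They first separate the latent variables of each modality from its private noise. They then argue, by a three-step computation with the Jacobian $G$ of the structural equations, that mixing components within a modality must create edges between modalities.

Our aim is a simpler proof of this result. **That aim cannot be met for the published statement, which is false.** We prove the following instead.

- **The statement fails broadly** (Theorem 4.2). If every modality has at least two components, every model with a positive latent density has an entangled alternative that the regularizer accepts.
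- **A corrected statement has a short proof** (Theorems 4.5 and 4.8). We replace $G$ by $H=\nabla^2\log p(z)$ and differentiate the change-of-variables formula in two different modalities. One block of the result removes the private noise, and another separates the components.
- **The original sparsity condition suffices for two-layer models** whose true downstream noise is additive and nondegenerate (Corollary 4.10).

The proofs use only calculus and linear algebra.

## 2 Related Work

**Sparsity in multimodal CRL.** Sparsity arguments for identifiability were developed by Lachapelle et al. (2022) and Zheng et al. (2022). We take from Sun et al. (2025) the model, the two-stage plan, and the form of the condition that any mixing must increase a count of nonzero entries. Benhamza et al. (2026) and Y. Li et al. (2026) use the Jacobian argument for partially shared latents and for pairwise observed modalities. Their models differ, and we do not assess their theorems. We know of no earlier counterexample to the theorem of Sun et al.

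**Mixed derivatives of the log-density.** Vanishing mixed derivatives characterize conditional independence (Lin, 1997). Differentiating in two groups of variables to remove Jacobian determinants is a standard device in nonlinear ICA and grouped CRL (Hyvärinen & Morioka, 2017; Gresele et al., 2020; Morioka & Hyvärinen, 2024). Zhang et al. (2024) minimize the number of edges in the latent Markov network. Z. Li et al. (2026) read latent dimensions from the rank of a cross-Hessian.

The closest argument to ours is that of L. Li et al. (2026), who combine cross-derivatives with sparsity under a graphical condition. They treat two modalities and assume that the two representations are affinely related. Our positive results apply these known devices to the model of Sun et al. (Table 1).

**Sources of non-identifiability.** In CRL with several environments, a node can be mixed with its "surrounding" parents (Varıcı et al., 2023; Jin & Syrgkanis, 2023). Our first counterexample is a variant of this ambiguity. Our second uses the radius-dependent rotations of Hyvärinen & Pajunen (1999).

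*Table 1: The closest settings.*

| Work | Data | Latent law | Object made sparse |
|---|---|---|---|
| Morioka & Hyvärinen (2024) | several groups | pairwise across groups | none |
| Zhang et al. (2024) | several distributions | nonparametric | Markov network |
| Sun et al. (2025) | several modalities | nonparametric | cross-modal blocks of $G$ |
| L. Li et al. (2026) | two modalities | pairwise across modalities | interaction mask |
| This paper | several modalities | nonparametric | cross-modal blocks of $H$ |

## 3 Multimodal Latent Causal Models

**Data-generating processes.** Modality $m\in\{1,\dots,M\}$ has a latent vector $z^{(m)}\in\mathbb R^{d_m}$, private noise $\eta^{(m)}$, and an observation $x^{(m)}$. With $i$ indexing the components of $z=(z^{(1)},\dots,z^{(M)})$, the model is

$$
z_i=g_i(\mathrm{Pa}(z_i),\epsilon_i),\qquad x^{(m)}=g^{(m)}(z^{(m)},\eta^{(m)}). \tag{1}
$$

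The graph is acyclic, the $g_i$ are differentiable, and the $g^{(m)}$ are invertible. All the $\epsilon_i$ and $\eta^{(m)}$ are mutually independent. A *specification* $\theta$ consists of these functions and noise laws. A second specification $\hat\theta$, with the same dimensions, is *equivalent* to $\theta$ if it gives the same law of $x$.

**Goal.** We compare $z$ and $\hat z$ at the same value of $x$. We say that $\hat\theta$ *identifies the components* if

$$\hat z^{(m)}_{\pi_m(i)}=h^{(m)}_i\big(z^{(m)}_i\big)$$

for some permutations $\pi_m$ and invertible scalar maps $h^{(m)}_i$.

**Notations.** We write $A_{ij}$ for an entry of a matrix and $A^{mn}$ for the block belonging to modalities $m,n$. The number of nonzero entries is $\|A\|_0$, and $\|A\|_\times=\sum_{m\ne n}\|A^{mn}\|_0$. The letter $T$ denotes an invertible block-diagonal matrix $\mathrm{diag}(T_1,\dots,T_M)$. It is *monomial*, or a generalized permutation matrix, if each row has exactly one nonzero entry. The superscript $(-m)$ collects all modalities except $m$, and $e_j$ is a standard basis vector. Finally, $G_{ij}=\partial g_i/\partial z_j$.

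**The published statement.** Sun et al. impose three conditions.

- **A1.** Each $g^{(m)}$ is a diffeomorphism. Moreover, $x^{(-m)}=\tilde g^{(-m)}(z^{(m)},\tilde\eta^{(-m)})$, where the map $(z^{(m)},\eta^{(m)},\tilde\eta^{(-m)})\mapsto x$ is a diffeomorphism. The variable $\tilde\eta^{(-m)}$ may depend on $z^{(m)}$.
- **A2.** The matrix $\partial\tilde g^{(-m)}/\partial z^{(m)}$ has full column rank almost everywhere.
- **A3.** At every point, $\|T^{-1}GT\|_\times>\|G\|_\times$ for all non-monomial $T$.

**Claim 3.1** (the Component-wise Identifiability theorem of Sun et al.). *If $\theta$ satisfies A1–A3, then every equivalent $\hat\theta$ with*

$$
\|\hat G\|_\times\le\|G\|_\times \tag{2}
$$

*identifies the components.*

## 4 Identification Theory

**Remarks on the problem.** The matrix $G$ belongs to a chosen system of structural equations, and many systems generate the same law. Equivalence therefore does not force $\hat G$ to be a conjugate of $G$, which is the only situation that A3 addresses.

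**Our high-level approach.** Section 4.1 turns this observation into counterexamples. Sections 4.2 and 4.3 work with $H$, whose cross-modal blocks obey an exact transformation rule. Section 4.4 returns to $G$. Complete proofs are in Appendix A.

### 4.1 Failure of the Published Statement

**Example 4.1.** Take four modalities, with latent vectors $u^{(1)},u^{(2)},v^{(1)},v^{(2)}\in\mathbb R^2$ given by

$$
u^{(j)}_k=\epsilon_{jk},\qquad v^{(k)}_j=f\big(u^{(j)}_k\big)+\epsilon'_{jk},\qquad j,k\in\{1,2\}.
$$

Here $f$ is smooth and $f'>0$. Each modality has a scalar private noise, and each $g^{(m)}$ is the identity. All noises have smooth positive densities. The graph consists of four disjoint edges. The *Gaussian case* is $f(t)=t$ with standard normal noises.

**Theorem 4.2 (Non-identifiability).**

*(a) Suppose that a childless component $z_s$ of $\theta$ shares its modality with another component $z_r$. Then there is an equivalent $\hat\theta$ with*

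$$
\hat z_s=z_s+z_r,\qquad \hat z_i=z_i\ \ (i\ne s),\qquad \hat G^{mn}=G^{mn}\ \ (m\ne n).
$$

*If $\theta$ satisfies A1–A3, so does $\hat\theta$.*

*(b) Example 4.1 satisfies A1–A3. Hence Claim 3.1 is false, already in the Gaussian case.*

**Interpretation and proof sketch.** Add $z_r$ to the equation for $z_s$, and let the mixing function subtract it again. No other equation uses $z_s$. The only edge that may be added lies within a modality, where (2) does not count it.

**Implications.** Every acyclic graph has a childless node. So if all $d_m\ge2$ and $z$ has a positive density, no further assumption on $\theta$ can make (2) sufficient.

Changing only the regularizer also fails. Both specifications satisfy A1–A3, so either may serve as the truth, and any real-valued penalty scores one of them no higher than the other. A repair must change both the conditions and the regularizer, or restrict the alternative models.

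Forbidding edges within modalities is not enough either.

**Proposition 4.3 (Failure with identical structural equations).** *Some instance of Example 4.1 has an equivalent $\hat\theta$ with the same structural equations that satisfies A1–A3 and (2) but does not identify the components. One can also choose $\hat\theta$ so that some $\hat z^{(m)}$ is not a function of $z^{(m)}$.*

The second assertion contradicts the Subspace Identifiability theorem of Sun et al., so A2 must be replaced too.

**Other readings of the claim.** The refutation does not rest on a convention.

- The four nonzero cross-modal entries in Example 4.1 never vanish. It is therefore immaterial whether entries are counted pointwise or as functions.
- In Proposition 4.3, direct and total causal effects coincide.
- In the Gaussian case, $\tilde\eta^{(-m)}$ can be taken independent of $z^{(m)}$.
- One might require $\tilde\eta^{(-m)}=(\epsilon^{(-m)},\eta^{(-m)})$, with $\tilde g^{(-m)}$ obtained by running (1). A childless component then gives a zero column in A2, so no model (1) satisfies the hypotheses.

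### 4.2 Identifying the Subspaces

Let $H(z)=\nabla^2\log p(z)$ and $\hat H(\hat z)=\nabla^2\log\hat p(\hat z)$. Fix a set $\mathcal E$ of unordered pairs of distinct modalities. Taking all pairs gives the direct analogue of Claim 3.1. For symmetric $A$, put

$$\|A\|_{\mathcal E}=\sum_{\{m,n\}\in\mathcal E}\|A^{mn}\|_0 .$$

**Condition 4.4 (Subspace conditions).**

- **B1 [Regularity].** The vectors $z$ and $\eta^{(m)}$ have smooth positive densities on Euclidean spaces. Each $g^{(m)}$ is a diffeomorphism onto the observation space of modality $m$, a manifold common to the specifications being compared.
- **B2 [Sufficient dependence].** For each $m$ and almost every $z^{(m)}$, no vector $a\ne0$ satisfies $H^{nm}(z)\,a=0$ for all $z^{(-m)}$ and all $n$ with $\{m,n\}\in\mathcal E$.

**Discussion on the conditions.** Sun et al. also use a common observation space when they compose one mixing function with the inverse of the other. The density assumption is our addition. B2 expresses the intent of A2 through the distribution: each direction in $z^{(m)}$ must affect the conditional law of the other modalities.

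**Theorem 4.5 (Subspace identifiability).** *Let $\theta$ and $\hat\theta$ be equivalent and satisfy B1, and let $\theta$ satisfy B2. Then $z^{(m)}=k_m(\hat z^{(m)})$ for diffeomorphisms $k_m$ of $\mathbb R^{d_m}$.*

**Interpretation and proof sketch.** The two latent log-densities differ by terms that each involve one modality. A mixed derivative across two modalities removes these terms. What remains gives $H^{nm}\,\partial z^{(m)}/\partial\hat\eta^{(m)}=0$, and B2 applies.

### 4.3 Identifying the Components

**Condition 4.6 (Component condition).**

- **B3 [Sparsity].** For almost every $z$, $\|T^\top HT\|_{\mathcal E}>\|H\|_{\mathcal E}$ for all non-monomial $T$.

**Discussion on the condition.** B3 has the form of A3, with conditional dependences in place of causal edges. It is a different hypothesis and does not follow from A3. The next proposition helps to check it and shows that it is necessary for Gaussian latents.

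**Proposition 4.7.** *Assume B1.*

*(a) B3 implies B2 for every modality with $d_m\ge2$.*

*(b) B3 holds if, almost everywhere, each block $H^{mn}$ with $\{m,n\}\in\mathcal E$ has at most one nonzero entry, and every component is involved in one of these entries.*

*(c) If $z$ is Gaussian and B3 fails, then some equivalent $\hat\theta$ satisfies B1 and (3) below without identifying the components.*

**Theorem 4.8 (Component-wise identifiability).** *Let $\theta$ and $\hat\theta$ be equivalent and satisfy B1, and let $\theta$ satisfy B2 and B3. If*

$$
\|\hat H(\hat z)\|_{\mathcal E}\le\|H(z)\|_{\mathcal E} \tag{3}
$$

*for almost every $x$, then $\hat\theta$ identifies the components.*

**Interpretation and proof sketch.** The same mixed derivative gives $\hat H^{nm}=T_n^\top H^{nm}T_m$ for $n\neq m$, where $T_m=Dk_m$. By B3 and (3), $T$ is monomial. By continuity, its permutation is the same at every point.

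**Implications.** The proof never uses the structural equations, so it also covers cyclic or confounded latent models. In the Gaussian case of Example 4.1, with all pairs counted, Proposition 4.7 gives B2 and B3. The mixing of Theorem 4.2 raises the Hessian count from 4 to 5, so (3) rejects it.

### 4.4 Recovering the Original Criterion

**Condition 4.9 (Two-layer models).** The modalities are divided into upstream and downstream ones, in the same way for $\theta$ and $\hat\theta$.

- **C1 [Both specifications].** B1 holds. Parents of an upstream component lie in its own modality, and parents of a downstream component are upstream. For downstream $i$, the function $g_i$ is smooth and is a diffeomorphism of $\mathbb R$ in $\epsilon_i$, and $\epsilon_i$ has a smooth positive density $q_i$.
- **C2 [True specification only].** For downstream $i$, we have $z_i=f_i(\mathrm{Pa}(z_i))+\epsilon_i$ and $(\log q_i)''\ne0$ almost everywhere.

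**Corollary 4.10.** *Let $\theta$ and $\hat\theta$ be equivalent and satisfy Condition 4.9, with all $d_m\ge2$. If $\theta$ satisfies A3 and (2) holds for almost every $x$, then $\hat\theta$ identifies the components.*

**Interpretation and proof sketch.** Between the two layers, $H$ is $G$ with rescaled rows, and $\hat H$ is at least as sparse as $\hat G$. So A3 and (2) imply B3 and (3). Theorem 4.2 shows that edges within a downstream modality cannot be allowed in $\hat\theta$. The example behind Proposition 4.3 shows that the condition on $(\log q_i)''$ cannot be dropped.

## 5 Conclusion and Limitations

Counting cross-modal causal edges does not identify the latent components in the model of Sun et al. Under analogous conditions, counting cross-modal entries of the log-density Hessian does, and one identity proves it.

**Limitations.** Theorem 4.8 changes the hypotheses of Claim 3.1, and Corollary 4.10 keeps its sparsity criterion only on a subclass. The latent dimensions are assumed known. We do not treat shared latent variables or finite samples, and we make no claim about the experiments of Sun et al.

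## References

- M. Benhamza, M. Clausel, M. Tami. Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135, 2026.
- L. Gresele, P. Rubenstein, A. Mehrjou, F. Locatello, B. Schölkopf. The incomplete Rosetta Stone problem: Identifiability results for multi-view nonlinear ICA. *Proceedings of UAI*, 2020. arXiv:1905.06642.
- A. Hyvärinen, H. Morioka. Nonlinear ICA of temporally dependent stationary sources. *AISTATS*, 2017.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12, 1999.
- J. Jin, V. Syrgkanis. Learning causal representations from general environments: Identifiability and intrinsic ambiguity. Preprint, 2023.
- S. Lachapelle et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.
- L. Li, J. Tian, K. Zhang. CausalBind: Causal modeling and learning for protein-molecule virtual screening. arXiv:2610.07340, 2026.
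- Y. Li, Y. Deng, Y. Sun, G. Luo, K. Zhang, G. Chen. Multimodal LLMs under pairwise modalities. arXiv:2605.21059, 2026.
- Z. Li et al. Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241, 2026.
- J. Lin. Factorizing multivariate function classes. *NIPS*, 1997.
- H. Morioka, A. Hyvärinen. Causal representation learning made identifiable by grouping of observational variables. *ICML*, 2024. arXiv:2310.15709.
- Y. Sun, L. Kong, et al. Causal representation learning from multimodal biomedical observations. *ICLR*, 2025. arXiv:2411.06518.
- B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar, A. Tajer. Score-based causal representation learning with interventions. Preprint, 2023.
- K. Zhang, S. Xie, I. Ng, Y. Zheng. Causal representation learning from multiple distributions: A general setting. *ICML*, 2024. arXiv:2402.05052.
- Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

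## Appendix A: Proofs

### A.1 Proof for Theorem 4.2

**(a)** Let $L=I+e_se_r^\top$, which is invertible and block-diagonal. Keep all noise laws and all $g_i$ with $i\ne s$. Define

$$
\hat g_s=g_s+\hat z_r,\qquad \hat g^{(m)}(\hat z^{(m)},\eta^{(m)})=g^{(m)}(L_m^{-1}\hat z^{(m)},\eta^{(m)}).
$$

Node $s$ remains childless, so the new graph is acyclic. No $g_i$ takes $z_s$ as an argument, so $\hat z=Lz$ solves the new equations. The observations are therefore unchanged.

We have $\hat G=G+e_se_r^\top$, and the added entry lies in a diagonal block. Thus the off-diagonal blocks are unchanged, and A3 is preserved. A1 and A2 are preserved by substituting $z^{(m)}=L_m^{-1}\hat z^{(m)}$.

**(b)** Choose a $9\times2$ matrix $A_m$ of rank two, and set $\tilde\eta^{(-m)}=x^{(-m)}-A_mz^{(m)}$. The joint map in A1 is linear and invertible, and the Jacobian in A2 is $A_m$.

In the Gaussian case we may take $A_m$ to be the matrix of the regression of $x^{(-m)}$ on $z^{(m)}$. It has rank two, because each component is correlated only with the other end of its own edge. This choice makes $\tilde\eta^{(-m)}$ independent of $(z^{(m)},\eta^{(m)})$.

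For A3, the nonzero blocks of $G$ are the four matrices $f'(u^{(j)}_k)\,e_je_k^\top$, with rows in $v^{(k)}$ and columns in $u^{(j)}$. The corresponding block of $T^{-1}GT$ is a nonzero multiple of

$$
\big(T_{v^{(k)}}^{-1}e_j\big)\big(e_k^\top T_{u^{(j)}}\big).
$$

This outer product has at least one nonzero entry, and exactly one only if each factor does. Hence $\|T^{-1}GT\|_\times\ge4=\|G\|_\times$. Equality forces a single nonzero entry in every column of each $T_{v^{(k)}}^{-1}$ and in every row of each $T_{u^{(j)}}$. Then $T$ is monomial, which proves A3.

Now apply (a) with $z_r=v^{(1)}_1$ and $z_s=v^{(1)}_2$. Constraint (2) holds with equality. Since $z$ has a positive density, $z_s+z_r$ is not a function of any single component. ∎

**Where the published proof fails.** Step 2 in Appendix C.2 of Sun et al. concludes that $\hat G^{mn}=L_mG^{mn}L_n^{-1}$ for $m\ne n$, where $L=\partial\hat z/\partial z$. In our example the left sides have four nonzero entries in total, and the right sides have five.

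Their derivation differentiates the identity $\hat g_z(\hat z,\hat\epsilon)=Lg_z(z,\epsilon)$, where $g_z=(g_i)_i$, in $z$ with $\epsilon$ fixed. For this identity to hold when $z$ and $\epsilon$ vary separately, one needs

$$\hat\epsilon_s=\epsilon_s+\epsilon_r+f\big(u^{(1)}_1\big)-z_r .$$

This depends on another modality, whereas Step 2 asserts that $\partial\hat\epsilon/\partial z$ is block-diagonal.

### A.2 Proof for Proposition 4.3

Take $f=\tanh$, and give every noise a smooth positive density $q$ that is constant on $[-2,2]$. Let $\rho$ rotate each $y\in\mathbb R^2$ about the origin through the angle $\alpha(|y|^2)$. Here $\alpha$ is smooth, equals $\pi/4$ near $0$, and vanishes on $[1,\infty)$. Then $\rho$ is an area-preserving diffeomorphism that maps the unit disc to itself and fixes its complement pointwise.

Given all other coordinates of $(z,\eta)$, the pair $y=(v^{(1)}_1,v^{(1)}_2)$ has density $q(y_1-b_1)\,q(y_2-b_2)$ with $|b_1|,|b_2|<1$. This density is constant on the unit disc. Applying $\rho$ to the pair therefore preserves the law of $(z,\eta)$.

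Define $\hat\theta$ by changing only the mixing function of this modality, so that it applies $\rho$ to the pair. Then $\hat\theta$ is equivalent to $\theta$ and has $\|\hat G\|_\times=4$. It satisfies A1–A3 by the argument of Appendix A.1, the joint map in A1 now being a nonlinear diffeomorphism. But $\hat y=\rho^{-1}(y)$ is a rotation through $-\pi/4$ near the origin, so the components are mixed.

The same argument applies with $y$ consisting of $v^{(1)}_1$ and the private noise of its modality, where $b_2=0$. In that case $\hat v^{(1)}_1$ depends on the private noise. ∎

### A.3 Proof for Theorems 4.5 and 4.8

**The identity.** Write $w^{(m)}=(z^{(m)},\eta^{(m)})$. By B1, $w^{(m)}=\phi_m(\hat w^{(m)})$ for the diffeomorphism $\phi_m=(g^{(m)})^{-1}\circ\hat g^{(m)}$. Equivalence and the change-of-variables formula give

$$
\log\hat p(\hat z)=\log p(z)+\sum_m\log\frac{p(\eta^{(m)})\,|\det D\phi_m|}{\hat p(\hat\eta^{(m)})}.
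$$

This holds everywhere, by continuity. The $m$-th summand depends on $\hat w^{(m)}$ alone. Put

$$
J_m=\frac{\partial z^{(m)}}{\partial\hat w^{(m)}}=\begin{bmatrix}T_m&S_m\end{bmatrix},\qquad T_m=\frac{\partial z^{(m)}}{\partial\hat z^{(m)}},\qquad S_m=\frac{\partial z^{(m)}}{\partial\hat\eta^{(m)}}.
$$

For $n\ne m$, differentiate once in $\hat w^{(n)}$ and once in $\hat w^{(m)}$. Every summand disappears, leaving

$$
\begin{bmatrix}\hat H^{nm}&0\\0&0\end{bmatrix}=J_n^\top\,H^{nm}\begin{bmatrix}T_m&S_m\end{bmatrix}. \tag{4}
$$

**Subspaces.** The rows of $J_n$ are rows of the invertible matrix $D\phi_n$, so $J_n^\top$ is injective. The right block column of (4) thus gives $H^{nm}S_m=0$.

Fix $\hat w^{(m)}$ and vary the other modalities. Then $z^{(m)}$ and $S_m$ stay fixed, while $z^{(-m)}$ takes every value. By B2, $S_m=0$ almost everywhere, hence everywhere.

So $D\phi_m$ is block lower triangular with square diagonal blocks, and so is its inverse. Therefore $z^{(m)}$ is a smooth function $k_m$ of $\hat z^{(m)}$ alone, and conversely. This proves Theorem 4.5, and $T_m=Dk_m$ is invertible.

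**Components.** The upper left block of (4) reads $\hat H^{nm}=T_n^\top H^{nm}T_m$. By (3) and B3, $T$ is monomial almost everywhere. The equations $T_{ij}T_{il}=0$ for $j\ne l$ extend by continuity, so $T$ is monomial everywhere.

A nonzero entry stays nonzero nearby. Hence the permutation underlying $T_m$ is locally constant, and so constant on $\mathbb R^{d_m}$. Each $z^{(m)}_i$ is therefore a function of a single $\hat z^{(m)}_{\pi_m(i)}$. These functions are bijective because $k_m$ is. This proves Theorem 4.8. ∎

### A.4 Proof for Proposition 4.7

**(a)** By Fubini's theorem, for almost every $z^{(m)}$ the inequality in B3 holds at some $z^{(-m)}$. Suppose that at this point some $a\ne0$ satisfies $H^{nm}a=0$ whenever $\{m,n\}\in\mathcal E$. Since $d_m\ge2$, we can choose $j$ such that $a$ is not a multiple of $e_j$. Take $T_m=I+t\,ae_j^\top$ with small $t\ne0$, and identity matrices in the other blocks. This $T$ is invertible and non-monomial, yet it leaves every counted block unchanged. That contradicts B3.

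**(b)** A block whose only nonzero entry is $H_{ij}$ is transformed into $H_{ij}$ times the outer product of rows $i$ and $j$ of $T$, each restricted to its modality. So the count cannot decrease. It stays equal only if all these rows have a single nonzero entry. Every row occurs, so equality forces $T$ to be monomial.

**(c)** Here $H$ is constant. Take a non-monomial $T$ violating B3, put $\hat z=T^{-1}z$, and absorb $T_m$ into $g^{(m)}$. Successive regressions express the Gaussian vector $\hat z$ by acyclic equations with independent noises. Since $\hat H=T^\top HT$, constraint (3) holds. Some row of $T^{-1}$ has at least two nonzero entries, so the components are not identified. ∎

### A.5 Proof for Corollary 4.10

Let $\mathcal E$ consist of the pairs $\{m,n\}$ with $m$ downstream and $n$ upstream. By C1, the corresponding blocks $G^{mn}$ and $\hat G^{mn}$ are the only off-diagonal blocks that can be nonzero.

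Consider either specification, with $i$ downstream and $j$ upstream. Solving (1) for the noise gives a smooth function $\epsilon_i(z)$ with $\partial_i\epsilon_i\ne0$. Implicit differentiation gives

$$F:=\partial_j\epsilon_i=-G_{ij}\,\partial_i\epsilon_i .$$

Since $z_i$ is childless, it enters $p(z)$ only through the factor $q_i(\epsilon_i)\,|\partial_i\epsilon_i|$. Hence

$$
H_{ij}=\partial_i\Big[(\log q_i)'(\epsilon_i)\,F+\frac{\partial_iF}{\partial_i\epsilon_i}\Big]. \tag{5}
$$

**The alternative specification.** By (5), $\hat H_{ij}$ vanishes wherever $F$, $\partial_iF$ and $\partial_i^2F$ all vanish. For any smooth $\psi$, the set $\{\psi=0,\ \partial_i\psi\ne0\}$ is a hypersurface and has measure zero. Applying this to $F$ and to $\partial_iF$ shows that $\hat H_{ij}=0$ almost everywhere on $\{\hat G_{ij}=0\}$. Thus $\|\hat H\|_{\mathcal E}\le\|\hat G\|_\times$ almost everywhere.

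**The true specification.** Under C2, equation (5) becomes $H_{ij}=-(\log q_i)''(\epsilon_i)\,G_{ij}$. So $H^{mn}=\Lambda_mG^{mn}$, where $\Lambda_m$ is diagonal and almost everywhere invertible. With (2), this gives

$$
\|\hat H\|_{\mathcal E}\le\|\hat G\|_\times\le\|G\|_\times=\|H\|_{\mathcal E}
$$

almost everywhere, which is (3).

Now fix a point where every $\Lambda_m$ is invertible, and let $T$ be non-monomial. Set $U_n=T_n$ for upstream $n$, and $U_m=(T_m^\top\Lambda_m)^{-1}$ for downstream $m$. Then $U$ is non-monomial, and $T_m^\top H^{mn}T_n=U_m^{-1}G^{mn}U_n$. By A3,

$$
\|T^\top HT\|_{\mathcal E}=\|U^{-1}GU\|_\times>\|G\|_\times=\|H\|_{\mathcal E}.
$$

This is B3. Proposition 4.7(a) gives B2, and Theorem 4.8 completes the proof. ∎
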